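# Exact Safety Limits of Closest-Point Barrier Methods for Unicycle Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Jayawardhana protect a source-seeking unicycle with a barrier $h=D(d)e^{-P}$. Here $d$ is the clearance beyond a positive safety margin, and $P$ depends on the bearing of the closest obstacle point. This barrier jumps when the closest point does, so the usual invariance theorems do not cover non-convex obstacles. We determine what the resulting filters guarantee among arbitrary static compact obstacles in the plane. We assume forward motion, bounded references, a bounded barrier decay rate, unsaturated inputs, and $D$ log-concave near zero.

A filter that only steers is safe for all obstacles and all bounded speed and reference signals if and only if it always turns the same way on approach and $\int_0\sqrt{D'/D}=\infty$. The same integral gives, up to constants, the worst-case time to reach a given clearance. Thus $D=e^{-1/d}$ suffices, whereas with $D=d$ a constant-speed robot can lose all its clearance between two discs in finite time. For the filter that also brakes, we prove safety for every obstacle shape while the speed remains nonnegative and bounded. When $D$ is asymptotically linear at zero, we find the exact worst-case factor by which its clearance can suddenly drop.

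## I. Introduction

A mobile robot in an unknown environment is often protected by a safety filter, which modifies a reference input as little as a control barrier function (CBF) constraint allows [2]. For a unicycle, the distance to an obstacle is an awkward barrier, because its derivative does not contain the turn rate. Li and Jayawardhana [1] address this by multiplying a distance profile $D$ by an exponential of the bearing. They give a zeroing barrier that brakes and steers, and a reciprocal barrier that only steers. Both use only the closest obstacle point, neither shifts the robot's position, and no obstacle shape is prescribed.

The safety proof in [1] applies [2, Corollary 2], which requires a continuously differentiable barrier. However, the closest point of even one non-convex obstacle can jump, and the barrier jumps with it. The CBF constraint does not see these losses.

Nonsmooth barrier theory [3], [4] treats locally Lipschitz barriers. In that setting, [4] shows that enforcing only the active constraints can fail at a corner when the dynamics are discontinuous. Available remedies use further constraints [4], merge several constraints smoothly [5], or smooth the distance field [6]. They all need more information than the closest point. The loss of steering authority in head-on motion is also known and can be treated by hybrid barriers [7]. A fixed turning direction is classical in bug algorithms [8]. To our knowledge, no earlier work decides whether a memoryless closest-point steering filter can be safe for every obstacle shape, or what gain this requires.

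We answer both questions with matching bounds. Under the assumptions of Section II, the contributions are as follows.

1. The braking filter of [1], with speed weight $\delta$, is safe for every shape while the speed is nonnegative and bounded. For the distance profiles of [1] and initial speed $v_0$, the worst-case factor by which $D$ drops in arbitrarily short time is exactly $e^{-(\delta+1/\delta)v_0}$.
2. We characterize the steering-only product barriers that are safe for every shape and all bounded speed and reference signals. When such a filter is feasible, its worst-case time to reach clearance $s$ has order $\int_s\sqrt{D'/D}$. Two convex obstacles attain this order from an open set of initial poses.
3. The same threshold holds beyond quadratic programs, for memoryless laws that act only on approach and turn away from a fixed bearing. Among power-law gains, $1/d$ is enough for one convex obstacle, but arbitrary shapes require $1/d^2$.

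Section II states the problem. Section III contains the results and proofs, Section IV gives examples, and Section V concludes.

## II. Problem Formulation and Preliminaries

**Notations.** We write $[a]_+=\max\{a,0\}$ and $\vec o(\theta)=(\cos\theta,\sin\theta)$. Headings are lifted continuously to $\mathbb R$.

### A. Problem Formulation

The robot has position $z=(x,y)$ and dynamics
$$\dot z=v\,\vec o(\theta),\qquad \dot\theta=\omega. \tag{1}$$
The obstacle set $\mathcal O\subset\mathbb R^2$ is any nonempty compact set. Fix a safety margin $r>0$, called $d_{\rm safe}$ in [1], and put
$$\rho=\operatorname{dist}(z,\mathcal O),\qquad d=\rho-r.$$
As in [1], the safe set is $\{d>0\}$.

For a closest point $q\in\mathcal O$, let $\beta$ be the direction of $q-z$, and let $\psi=\theta-\beta$. The robot measures $(d,\psi)$. With $q$ held fixed,
$$\dot d=-v\cos\psi,\qquad \dot\psi=\omega+\frac{v\sin\psi}{\rho}. \tag{2}$$
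At almost every time $t$, the first identity holds for the true clearance and for *every* closest point. Indeed, $|z(\cdot)-q|-\rho(z(\cdot))$ is nonnegative and vanishes at $t$, so its derivative there is zero whenever it exists.

**Assumption 2.1.** The profile $D:(0,\infty)\to(0,\infty)$ is $C^1$ and nondecreasing, with $D(0+)=0$. The gain $g=D'/D$ is positive and nonincreasing on some interval $(0,\bar s]$.

Put $\Phi=-\log D$. Then $\Phi$ is convex on $(0,\bar s]$, and both $\Phi$ and $g$ tend to infinity at zero. Along trajectories,
$$\dot\Phi=g(d)\,v\cos\psi\quad\text{a.e.} \tag{3}$$
Both profiles used in [1] satisfy Assumption 2.1, with $sg(s)\to1$ as $s\to0$.

We write the CBF constraint as $\dot h/h\ge-\sigma$, where $\dot h$ is computed from (2).

**Assumption 2.2.** The rate $\sigma$ is a continuous function of the measurements, with values in $(0,\gamma]$. The references are measurable, with $|\omega_{\rm ref}|\le\Omega$ and $|a_{\rm ref}|\le A$. Motion is considered while $0\le v\le V$. The positive constants $\gamma,\Omega,A,V$ are arbitrary but fixed.

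Where there are several closest points, a *solution* may use any input in the convex hull of the corresponding filter outputs. For a continuous filter, solutions exist and can be continued while the state stays in a compact subset of $\{d>0\}$ [9]. By (3), an affine inequality between the input and $gv\cos\psi$ that holds for each closest point also holds along solutions.

**Definition 2.1.** A solution *reaches clearance $s$ by time $t$* if the infimum of $d$ before time $t$ is at most $s$. A *collision* means reaching clearance zero in finite time. A steering law is *universally safe* if it is defined at every measurement with $d>0$ and no solution with $d(0)>0$ collides, for any obstacle set and any admissible speed and reference signals.

*Shape-independent safety problem:* Determine which closest-point filters are safe for every obstacle set, and how fast they can lose clearance.

### B. The Two Barrier Filters

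The **braking filter** of [1] has inputs $a=\dot v$ and $\omega$. Its barrier is $h=D(d)e^{-\cos\psi-\delta v}$, with $\delta>0$. Projecting the reference onto the CBF constraint gives
$$a=a_{\rm ref}-\delta\mu,\qquad \omega=\omega_{\rm ref}+\mu\sin\psi,\qquad \mu=\frac{[gv\cos\psi-E]_+}{\delta^2+\sin^2\psi}, \tag{4}$$
where
$$E=\sigma+\omega_{\rm ref}\sin\psi+\frac{v\sin^2\psi}{\rho}-\delta a_{\rm ref},\qquad |E|\le E_0:=\gamma+\Omega+\frac Vr+\delta A.$$

The **steering filter** treats $v(t)$ as a given measurable signal. Its barrier is $h=D(d)e^{-P(\psi)}$, where $m=-P'$ is Lipschitz and $2\pi$-periodic. Its output solves the quadratic program (QP)
$$\omega^*=\operatorname*{argmin}_{\omega}|\omega-\omega_{\rm ref}|^2\quad\text{s.t.}\quad m(\psi)\Big(\omega+\frac{v\sin\psi}{\rho}\Big)\ge g(d)v\cos\psi-\sigma. \tag{5}$$
The zeroing barrier of [1] with $\delta=0$ gives $m=\sin\psi$. The reciprocal barrier of [1] gives a positive constant $m$ and $\sigma=h\alpha_3(h)$, with $\alpha_3$ of class $\mathcal K$. This rate is bounded when $D$ and the chosen branch of $\psi$ are bounded. At the branch cut, we include both one-sided outputs in the convex hull.

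**Remark 2.2.** We hold $q$ fixed in (2) because range and bearing do not reveal the obstacle's curvature. The estimates below remain valid if $1/\rho$ in (4) and (5) is replaced by any coefficient in $[0,1/r]$. This includes exact differentiation of the bearing along a straight wall or a disc.

## III. Control Design and Analysis

### A. The Braking Filter

The barrier behind (4) is discontinuous. Nevertheless, the filter enforces a second, continuous barrier, namely $D(d)e^{-\Lambda v}$ with $\Lambda=\delta+1/\delta$.

**Theorem 3.1.** Under Assumptions 2.1 and 2.2, the filter (4) has the following properties.

**P1.** For every obstacle set, as long as $0\le v\le V$,
$$\log\frac{D(d(0))}{D(d(t))}\le\Lambda\big(v(0)-v(t)\big)+(E_0+\Lambda A)t. \tag{6}$$

**P2.** Suppose that $sg(s)\to1$. Let $0<\lambda<\Lambda$, $0<v_0<V$ and $\tau>0$. There are a polygonal obstacle and a nonempty open set of initial poses with the following property. For all admissible references, every solution with $v(0)=v_0$ reaches $D(d(t))=e^{-\lambda v_0}D(d(0))$ at some $t<\tau$, with $0<v<V$ until then.

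*Proof.* By (3) and (4), $(1+\delta^2)\mu\ge\dot\Phi-E_0$. Hence $\dot\Phi\le E_0+\Lambda(a_{\rm ref}-\dot v)$, and integration gives **P1**.

For **P2**, choose $\varepsilon\in(0,\pi/6)$ with $\Lambda':=\delta+\cos^2(3\varepsilon)/\delta>\lambda$. Take two long straight walls that meet at $(r/\sin\varepsilon,0)$ and open to the left with angle $2\varepsilon$. Near the origin,
$$d=-x\sin\varepsilon-|y|\cos\varepsilon,\qquad (\cos\psi,\sin\psi)=\big(\sin(\varepsilon\pm\theta),\mp\cos(\varepsilon\pm\theta)\big), \tag{7}$$
where the upper signs refer to the upper wall. For small $\ell>0$, start with
$$-2\ell<x<-\ell,\qquad d>\tfrac12\ell\sin\varepsilon,\qquad|\theta|<\varepsilon.$$
Put $v_1=\frac12(1-\lambda/\Lambda')v_0$. Stop at the first time when $|\theta|=2\varepsilon$, or $v\in\{v_1,V\}$, or $\Phi$ has increased by $\lambda v_0$. The constants in $O(\cdot)$ below do not depend on $\ell$.

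Before stopping, $x<0$ and $\dot x\ge v_1\cos2\varepsilon$, so the stopping time is $O(\ell)$. Since $sg(s)\to1$, the clearance stays above a fixed multiple of $\ell$, and $g(d)=O(1/\ell)$.

If $\theta\ge\varepsilon$, the upper wall gives $\omega\le\Omega$. The lower wall has $\cos\psi\le0$ and gives $\omega\le\Omega+E_0/\delta^2$. Together with the symmetric statement for $\theta\le-\varepsilon$, this yields $|\theta|\le\varepsilon+O(\ell)$.

It follows that $\cos\psi\ge-O(\ell)$, so $\dot\Phi\ge-O(1)$ and $[\dot\Phi-E]_+\le\dot\Phi+O(1)$. Since $\sin^2\psi\ge\cos^23\varepsilon$, (4) gives
$$-\dot\Phi/\Lambda'-O(1)\le\dot v\le A.$$
Thus $2v_1-O(\ell)\le v\le v_0+O(\ell)$. For small $\ell$, only the third stopping event can occur. ∎

### B. The Steering Filter

Since $g(0+)=\infty$, the QP (5) is feasible at every measurement exactly when
$$m(\psi)\ne0\quad\text{for }|\psi|<\pi/2. \tag{C1}$$
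Under (C1), all corrections made on approach have the same sign. After a reflection of the plane, we may assume that $m>0$ on this interval.

The output $\omega^*$ is then continuous, because the constraint is strictly satisfied wherever $m=0$. Let $L$ be a Lipschitz constant of $m$, and put
$$\bar m=\max|m|,\qquad M=\int_{-\pi/2}^{\pi/2}m,\qquad W=\Omega+\frac Vr,\qquad\Gamma=\gamma+\bar mW.$$

**Proposition 3.2.** Under (C1), with this choice of sign:

(a) If $\cos\psi\le0$, then $\omega^*$ lies between $\omega_{\rm ref}$ and $-v\sin\psi/\rho$. In particular, $|\omega^*|\le W$.

(b) If $\cos\psi\ge0$, then $|m(\psi)\omega^*-gv\cos\psi|\le\Gamma$.

(c) At every bearing, $gv\cos\psi\le\bar m\omega^*+2\Gamma$.

(d) If $v=V$ and $d$ is sufficiently small, then $\omega^*\ge\omega_{\rm ref}$ at every bearing.

*Proof.* In case (a), the value $-v\sin\psi/\rho$ is feasible, and $\omega^*$ is the projection of $\omega_{\rm ref}$ onto an interval containing it.

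The lower bound in (b) follows from the constraint. For the upper bound, either the constraint is an equality or $\omega^*=\omega_{\rm ref}$.

For $\cos\psi\le0$, (c) follows from (a). For $\cos\psi>0$, we have $\omega^*\ge\omega_{\rm ref}\ge-W$. Hence $m\omega^*\le\bar m(\omega^*+W)$, and (b) gives (c).

Claim (d) is clear where $m\ge0$. Where $m<0$, we have $\cos\psi<0$ and $|m|\le2L|\cos\psi|$, because $m(\pm\pi/2)\ge0$. The reference is then feasible as soon as $g(d)V\ge2LW$. ∎

For $0\le s<s_0\le\bar s$, define
$$I(s)=\int_s^{s_0}\sqrt{g(u)}\,du.$$
Given $N>0$, define $\Delta_N(s)\in(0,s)$ by $\int_{s-\Delta_N(s)}^sg=N$. This is the loss of clearance that raises $\Phi$ by $N$.

**Proposition 3.3.** The function $\Delta_N$ is nondecreasing and $1$-Lipschitz. Let $e_k=\Delta_N(s_k)$ and $s_{k+1}=s_k-e_k$. Then $s_k\to0$ and
$$\frac{I(s_n)}{\sqrt N}\le\sum_{k<n}\sqrt{e_k}\le\frac{I(s_n)}{\sqrt N}+2\sqrt{s_0}, \tag{8}$$
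$$\int_s^{s_0}\Delta_N^{-1/2}\le\frac{2I(s)}{\sqrt N}+6\sqrt{s_0}. \tag{9}$$
The right inequality in (8) holds for any positive nonincreasing $g$ and any decreasing levels with $\int_{s_{k+1}}^{s_k}g\ge N$, where $e_k=s_k-s_{k+1}$.

*Proof.* Differentiation gives $\Delta_N'(s)=1-g(s)/g(s-\Delta_N(s))\in[0,1)$. Also $\Phi(s_k)=\Phi(s_0)+kN$, so $s_k\to0$.

By Cauchy–Schwarz, $\int_{s_{k+1}}^{s_k}\sqrt g\le\sqrt{Ne_k}$, which gives the left inequality in (8). For $k\ge1$, monotonicity gives $g(s_k)e_{k-1}\ge N$. Therefore
$$\int_{s_{k+1}}^{s_k}\sqrt{g/N}\ge\frac{e_k}{\sqrt{e_{k-1}}}\ge2\sqrt{e_k}-\sqrt{e_{k-1}},$$
and summation gives the right inequality.

Finally, the Lipschitz bound gives $\Delta_N(u)\ge u-s_{k+1}$ on $[s_{k+1},s_k]$. This interval contributes at most $2\sqrt{e_k}$ to the left side of (9), so (9) follows from (8). ∎

We can now state the main result.

**Theorem 3.4.** Under Assumptions 2.1 and 2.2, the steering filter (5) is universally safe if and only if (C1) holds and
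$$\int_0^{\bar s}\sqrt{\frac{D'(s)}{D(s)}}\,ds=\infty. \tag{C2}$$
More precisely, assume (C1). For every sufficiently small $s_0$, there are constants $c,C>0$, independent of $s$, the obstacles and the signals, such that the following hold for $0\le s<s_0$.

**P1.** Every solution with $d(0)\ge s_0$ needs time at least $cI(s)-C$ to reach clearance $s$.

**P2.** Suppose that $I(s)<\infty$. There are two convex obstacles at distance $2(r+s)$, a smooth admissible reference $\omega_{\rm ref}(\theta)$, and a nonempty open set of poses with $d>s_0$. From these poses, every solution with $v\equiv V$ reaches clearance $s$ by time $CI(s)+C$.

**P3.** If $ug(u)$ is bounded near zero, then **P2** holds for $s=0$ with two discs.

The square root has a simple source. A U-turn costs clearance of order $1/g$. In a narrow gap, the reference can bring about the next U-turn after a time of order $1/\sqrt g$.

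*Proof.* The equivalence follows from the feasibility criterion and from **P1** and **P2** with $s=0$.

**Proof of P1.** By Proposition 3.2(c), losing clearance forces the robot to rotate. We show that it cannot rotate quickly while facing a suitable point of its own past path.

Use the levels of Proposition 3.3 with $N=4\pi\bar m$. Let $t_k$ be the first time at which $d=s_k$, and suppose that $t_{k+2}$ exists. Put
$$R=\tfrac12\sqrt{re_k},\qquad\eta=\frac R{r+s_0}\le\frac14.$$
There is a $k_0$, independent of the solution, such that $R\le s_0-s_k$ for all $k\ge k_0$. We claim that for these $k$,
$$t_{k+2}-t_k\ge\min\Big\{\frac R{2V},\ \frac{\pi\bar m}{2\Gamma},\ \frac{2\eta}{3W}\Big\}. \tag{10}$$

Suppose not. Since $d$ is $1$-Lipschitz in position, $|z(0)-z(t_k)|\ge R$. The path before $t_k$ therefore contains a point $b$ with
$$|b-z(t_k)|=R,\qquad\rho(b)\ge r+s_k.$$
On $[t_k,t_{k+2}]$ we have $R/2\le|b-z|\le3R/2$.

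Let $t'$ be the last time before $t_{k+2}$ at which $d=s_{k+1}$. On $[t',t_{k+2}]$, every closest point $q$ satisfies
$$\begin{aligned}2\langle q-z,b-z\rangle&=|q-z|^2+|b-z|^2-|q-b|^2\\&\le(r+s_{k+1})^2+\tfrac94R^2-(r+s_k)^2\le-3R^2.\end{aligned} \tag{11}$$
Let $\vartheta$ be a continuous direction of $b-z$, and put $\phi=\theta-\vartheta$. By (11), $\cos(\vartheta-\beta)\le-\eta$.

Whenever $\phi\in[-\eta,\eta]+2\pi\mathbb Z$, it follows that $\cos\psi\le0$ for all closest points. At almost every such time, Proposition 3.2(a) gives
$$|\dot\phi|\le W+\frac{V|\sin\phi|}{|b-z|}\le W+\frac{2V\eta}R\le3W. \tag{12}$$

On the other hand, $\Phi$ increases by $4\pi\bar m$ over $[t',t_{k+2}]$. By Proposition 3.2(c), $\theta$ increases by at least $3\pi$. Since $|\dot\vartheta|\le2V/R$, the angle $\vartheta$ changes by at most $1$.

Thus $\phi$ increases by more than $2\pi+2\eta$ and crosses a whole interval $[2\pi j-\eta,2\pi j+\eta]$. By (12), this takes time at least $2\eta/(3W)$, a contradiction. This proves (10).

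The right side of (10) is at least a constant times $\sqrt{e_k}$. Summing over $k_0\le k\le n-2$ and using (8) gives $t_n\ge cI(s_n)-C$. A solution that reaches clearance $s$ passes every level $s_n>s$, and each step contributes at most $\sqrt{Ns_0}$ to $I$. This proves **P1**.

**Proof of P2.** Rescale time so that $V=1$.

*Step 1: the reference and the obstacles.* Put $\omega_0=\Omega/200^2$ and $K=7/\sqrt{\omega_0}$. Choose a smooth $2\pi$-periodic reference with values in $[\omega_0,\Omega]$ such that
$$\omega_{\rm ref}=\omega_0\ \text{ for }|\theta|\le1,\qquad\omega_{\rm ref}=\Omega\ \text{ when }\cos\theta\le0.$$
We first choose $\varepsilon\le1/(16K)$ small, and then $s_0$ small, both independently of $s$. In particular, $4s_0<\min\{r,\bar s\}$, and Proposition 3.2(d) applies for $d\le4s_0$. The constants in $O(\varepsilon)$ depend only on $r$ and $\omega_0$.

Write $\Delta=\Delta_M$. Define an even function $f$ by
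$$|x|=\int_s^{f(x)}\frac{du}{\varepsilon\sqrt{\min\{\Delta(u),u-s\}}},$$
and define $X>0$ by $f(X)=4s_0$. By (9), $X\le C(I(s)+1)$. The function $f$ is $C^1$ and convex, with
$$f(0)=s,\qquad|f'|\le\varepsilon\sqrt{\Delta(f)}. \tag{13}$$
The obstacles are
$$\mathcal O_\pm=\{(x,y):|x|\le X,\ r+f(x)\le\pm y\le r+4s_0\}.$$

Consider a safe point of the gap with $|x|<X$ and $\pm y>0$. Its closest point is unique, lies on the curved side of $\mathcal O_\pm$, and has abscissa between $0$ and $x$. Its distance to $\mathcal O_\pm$ is at most the vertical distance and at least the distance to the tangent line at $x$. Hence
$$|\beta\mp\pi/2|\le|f'(x)|,\qquad0\le f(x)-|y|-d\le rf'(x)^2. \tag{14}$$
The second estimate also holds at $y=0$.

We start with $x<0$ and follow the solution only while $d>s$. By (14), $x$ stays negative.

*Step 2: one half-turn.* Put $\ell(x)=\sqrt{\Delta(f(x))}$. By (13) and Proposition 3.3, this function is $\varepsilon/2$-Lipschitz. Call a safe pose a *turning pose of index $j$* if
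$$f(x)\le3s_0,\qquad0\le\theta-j\pi\le2\varepsilon\ell(x),\qquad\tfrac14\ell(x)^2\le(-1)^{j+1}y\le4\ell(x)^2.$$
Start from such a pose at $x_0$ and time zero. Write $\ell=\ell(x_0)$, $w=f(x_0)$ and $\eta=2\varepsilon\ell$.

We show that, unless clearance $s$ is reached first, the heading reaches $(j+1)\pi$ before time $K\ell$, with $y$ in the range required for index $j+1$. Take $j=0$. The odd case follows by a rotation through $\pi$, since this step uses only the bounds $\omega_0\le\omega_{\rm ref}\le\Omega$ on the reference.

For $t\le K\ell$ we have $|x-x_0|\le K\ell$. Thus (13) and (14) give
$$\begin{gathered}\ell(x)=(1+O(\varepsilon))\ell\le2\ell,\qquad|f'(x)|\le\eta,\\ f(x)=w+O(\varepsilon)\ell^2,\qquad d=w-|y|+O(\varepsilon)\ell^2.\end{gathered} \tag{15}$$
Since $\ell^2<w\le3s_0$, the robot stays in $|x|<X$. By Proposition 3.2(d), $\dot\theta\ge\omega_0$. While $t\le K\ell$ and $\theta\le\pi$, the height $y$ increases through the following phases.

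*Phase 1: $y<0$.* If $\eta\le\theta\le1$, then $\cos\psi\le0\le\sin\psi$. Parts (a) and (d) of Proposition 3.2 then give $\dot\theta=\omega_{\rm ref}$. Hence $\theta\le\eta+\Omega K\ell<1$ throughout this phase. If it ends at time $t_1$ with heading $\theta_1$, then $\ell^2/4\le\theta_1K\ell$, so $\theta_1\ge\eta$.

*Phase 2: $y>0$ and $\theta\le\pi-\eta$.* Here $|\psi-(\theta-\pi/2)|\le\eta$, so $\cos\psi\ge0$. Put $d_1=d(t_1)$. Proposition 3.2(b) gives
$$\Big|\Phi(d(t))-\Phi(d_1)-\int_{\theta_1}^{\theta(t)}m(u-\pi/2)\,du\Big|\le\Gamma K\ell+\pi L\eta.$$
For small $s_0$, the increase of $\Phi$ is therefore at most $2M$ throughout this phase, and at least $M/2$ at its end.

The function $u\mapsto\Phi(d_1-u)-\Phi(d_1)$ is convex, vanishes at zero, and equals $M$ at $\Delta(d_1)$. Thus $d_1-d\le2\Delta(d_1)$ throughout the phase, and $d_1-d\ge\Delta(d_1)/2$ at its end.

By (15) and Proposition 3.3, $\Delta(d_1)=(1+O(\varepsilon))\ell^2$. Consequently $y\le(2+O(\varepsilon))\ell^2$ throughout the phase, and $y\ge(\frac12-O(\varepsilon))\ell^2$ at its end.

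*Phase 3: $\pi-\eta\le\theta\le\pi$.* The height increases by at most $\eta^2/\omega_0=O(\varepsilon)\ell^2$.

For small $\varepsilon$, the total rise over these phases is at most $7\ell^2$. Now suppose that $\dot\theta\ge\kappa$ and $0\le\theta\le\pi$ on an interval $[0,\tau]$. Then $\sin\theta\ge\frac{2\kappa}\pi\min\{t,\tau-t\}$, so
$$y(\tau)-y(0)\ge\frac{\kappa\tau^2}{2\pi}. \tag{16}$$
With $\kappa=\omega_0$, the three phases last at most $\sqrt{14\pi/\omega_0}\,\ell<K\ell$. The half-turn is therefore completed in time. It ends with $y\in[\ell^2/3,3\ell^2]$, which is in the required range by (15).

*Step 3: drift into the gap.* A lap consists of an even half-turn and the following odd one. Let $\ell$ be the scale of the first; the scale of the second is at most $2\ell$. A lap thus lasts at most $21\ell/\sqrt{\omega_0}$.

In Phase 1 of the even half-turn, $\theta\le\eta+\omega_0t$. Hence
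$$\tfrac14\ell^2\le\eta K\ell+\tfrac12\omega_0t_1^2\le\tfrac18\ell^2+\tfrac12\omega_0t_1^2.$$
Since $\cos\theta\ge\frac12$ in this phase, $x$ advances by at least $\ell/(4\sqrt{\omega_0})$.

The coordinate $x$ decreases only when $\cos\theta<0$, and there $\dot\theta\ge\Omega$. Applying (16) to each half-turn bounds the total retreat by $21\ell/\sqrt\Omega\le\ell/(8\sqrt{\omega_0})$. Both half-turns therefore end to the right of the lap's starting point. This preserves $f(x)\le3s_0$, so Step 2 can be repeated.

Each completed lap advances by at least $\ell/(8\sqrt{\omega_0})$, which is at least $1/168$ of its duration. As $x$ stays negative, all completed laps together last at most $168X$.

If there are infinitely many laps, their scales tend to zero, and so do $f(x)$ and $d$. Otherwise, clearance $s$ is reached during the last, unfinished lap. In both cases it is reached by time $168X+21\sqrt{3s_0/\omega_0}$.

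Finally, take the initial poses with
$$x<0,\quad2s_0<f(x)<3s_0,\quad\tfrac14\ell(x)^2<-y<\tfrac13\ell(x)^2,\quad0<\theta<2\varepsilon\ell(x).$$
They form a nonempty open set of turning poses with $d\ge f(x)/2>s_0$. This proves **P2**.

**Proof of P3.** The bound on $ug(u)$ gives $I(0)<\infty$ and $\Delta(u)\ge c_0u$ near zero, for some $c_0>0$. Take two discs of radius $R_0$ centered at $(0,\pm(r+R_0))$. Their profile
$$f(x)=R_0-\sqrt{R_0^2-x^2}$$
satisfies $f'^2\le8f/R_0$ wherever $f\le R_0/2$. For large $R_0$, (13) and (14) therefore hold with $s=0$, and Steps 2 and 3 apply unchanged. ∎

The computation (11) is the one behind Ferry's estimate for critical values of distance functions [10]. The exponent $1/2$ and sums of square roots of gaps occur in the planar theory of those values [11], [12]. The proof above does not invoke their theorems.

### C. Steering Laws Beyond the QP

Let $v\equiv1$, and consider laws
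$$\omega=\omega_{\rm ref}+F(d,\psi,\omega_{\rm ref}), \tag{17}$$
where $F$ is locally Lipschitz for $d>0$ and $2\pi$-periodic in $\psi$. We require two properties:

- The law acts only on approach: $F=0$ when $\cos\psi\le0$.
- It turns away from a fixed bearing $\psi_0\in[-\pi/2,\pi/2]$: $(\psi-\psi_0)F\ge0$ for $|\psi|\le\pi/2$.

**Theorem 3.5.** Let $G:(0,\infty)\to(0,\infty)$ be $C^1$ and nonincreasing. This class contains a universally safe law with $|F|\le G(d)$ if and only if $\int_0^1\sqrt G=\infty$. No law in the class with $|\psi_0|<\pi/2$ is universally safe, whatever its gain.

*Proof.* If the integral diverges, then so does $\int_0^1G$. Take $F=G(d)[\cos\psi]_+$ and define $D$ by $D'/D=G$. The proof of Theorem 3.4, **P1**, uses only the bound $|\omega|\le W$ from Proposition 3.2(a) and the inequality in (c). Both hold here with $\bar m=1$. This proves sufficiency. For necessity, there are two cases.

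***Case 1: $|\psi_0|<\pi/2$.*** Use the corner (7) with $2\varepsilon<\pi/2-|\psi_0|$ and zero reference. For $\theta$ slightly above $\varepsilon$, both walls give $F\le0$. For $\theta$ slightly below $-\varepsilon$, both give $F\ge0$. Thus $|\theta|\le\varepsilon$ is invariant and $\dot x\ge\cos\varepsilon$, which forces a collision.

***Case 2: $|\psi_0|=\pi/2$.*** By reflection, assume $F\ge0$. Suppose that the law is universally safe and that $\int_0^1\sqrt G<\infty$.

Place the robot between long straight walls $y=\pm(r+w)$, with $w$ small. Start at $y=\theta=0$ and apply $\omega_{\rm ref}=\Omega$. Since there is no collision, the heading reaches $\pi$ at a uniquely determined clearance $U(w)\in(0,w)$. Put $e=w-U(w)$. By (16), this takes time $O(\sqrt e)$. Moreover,
$$2=\int\sin\theta\,\dot\theta\,dt\le\int_{U(w)}^w(G+\Omega). \tag{18}$$

Next use two equal circular arcs, with references $\Omega$ and $-\Omega$, to return to $y=0$ with heading $\pi$. These take time $O(\sqrt e)$, and $F=0$ along them. Then repeat the first U-turn, rotated through $\pi$. After a total time of at most $C_1\sqrt e$, the robot heads forward at clearance $U(w)$ from the lower wall.

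Set $w_{k+1}=U(w_k)$ and $e_k=w_k-w_{k+1}$. By (18), $w_k\to0$. The last assertion of Proposition 3.3, applied to $G+\Omega$ with $N=2$, gives $\sum\sqrt{e_k}<\infty$.

Build a slot with a straight lower wall and an upper wall made of consecutive horizontal sections, and take its closure. Section $k$ has width $2(r+w_k)$ and length $2(C_1+C_2)\sqrt{e_k}$, where $C_2^2>4(r+2w_0)$. Start the maneuver at the midpoint of each section. Then continue with zero reference to the next midpoint, where the robot is again centered between the walls.

It remains to check that other sections do not interfere. Earlier sections are higher and hence farther away. During maneuver $k$, let $Y\le r+2w_0$ be the vertical distance to section $k$ of the upper wall. Section $j>k$ is lower by $2(w_k-w_j)$, and its horizontal distance is at least
$$C_2\sum_{i=k}^{j-1}\sqrt{e_i}\ge C_2\sqrt{w_k-w_j}.$$
Its squared distance is therefore at least $Y^2+(C_2^2-4Y)(w_k-w_j)>Y^2$.

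The same estimate with index $k+1$ shows that, during the straight transfer, every closest point lies directly above or below the robot. Thus $F=0$ there. The total time is finite and $d\to0$, a contradiction. ∎

## IV. Examples

The following examples are consequences of the theorems and involve no simulation.

### A. Choice of the Distance Profile

For a steering filter satisfying (C1), Theorem 3.4 gives the following behavior from a fixed small initial clearance.

| $D(s)$ near zero | Order of $g(s)$ | Worst case over obstacles and signals |
|---|---|---|
| $s^n$ with $n>0$, or either profile of [1] | $s^{-1}$ | Collision between two discs |
| $\exp(-s^{-a})$, $0<a<1$ | $s^{-1-a}$ | Collision between two convex obstacles |
| $\exp(-1/s)$ | $s^{-2}$ | Safe; least clearance $e^{-\Theta(t)}$ |
| $\exp(-s^{-a})$, $a>1$ | $s^{-1-a}$ | Safe; least clearance $\Theta(t^{-2/(a-1)})$ |

In particular, take $D=e^{-1/d}$, $m\equiv\delta$ and $\sigma\equiv\gamma$. The resulting law
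$$\omega=\max\Big\{\omega_{\rm ref},\ \frac1\delta\Big(\frac{v\cos\psi}{d^2}-\gamma\Big)-\frac{v\sin\psi}{d+r}\Big\}$$
is safe for every compact obstacle set, with no separation or smoothness assumption.

For a single convex obstacle, (C2) is unnecessary. There $|\dot\beta|\le V/r$, so by Proposition 3.2(a), each passage of $\psi$ through the receding half-circle takes time at least $\pi/(2W)$. Hence $\theta$ grows at most linearly, and by (c) so does $\Phi$.

The collisions in the table require a gap of exactly $2r$. The two obstacles can be joined away from the gap into one non-convex obstacle. A separation assumption between distinct obstacles, as in [1], therefore does not exclude them.

### B. The Role of Braking

Take the braking filter with $D(s)=s$, $\delta=0.05$ and $v_0=1$. If $\dot h\ge-\gamma h$ remained valid across changes of the closest point, the clearance could shrink over very short times by at worst the factor $e^{-2-\delta v_0}\approx0.13$. By Theorem 3.1, the true worst-case factor is $e^{-20.05}\approx2\times10^{-9}$. It is approached from poses near a sharp corner.

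In [1], the steering filter is paired with the particular speed law $v=k_1\langle\vec o(\theta),\nabla J\rangle$, where $J$ is the source field. Our constant-speed collision does not apply to that pairing.

In fact, that pairing cannot collide while $v>0$, provided that $\nabla J$ is continuous and nonzero on $\{d=0\}$. The heading stays within $\pi/2$ of the gradient direction, so it would remain bounded as a collision time approached. Proposition 3.2(c) would then bound $\Phi$, a contradiction. With the profiles of [1], this protection comes from the speed law, and Theorem 3.4 shows that the barrier alone does not provide it.

## V. Conclusion

We have determined how far closest-point product barriers extend to obstacles of arbitrary shape. With braking, the sharp exponent for sudden loss of clearance under the profiles of [1] is $\delta+1/\delta$. With steering alone, safety for all shapes and signals requires exactly a fixed turning direction and $\int_0\sqrt{D'/D}=\infty$.

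The results concern safety in continuous time, with forward motion, static obstacles and unsaturated inputs. They do not address convergence to the source. Laws with memory, and barriers outside the classes studied here, may need less gain.

## References

[1] T. Li and B. Jayawardhana, "Collision-free source seeking control methods for unicycle robots," arXiv:2212.07203.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, no. 8, 2017.

[3] P. Glotfelter, J. Cortés, and M. Egerstedt, "Nonsmooth barrier functions with applications to multi-robot systems," *IEEE Control Syst. Lett.*, vol. 1, no. 2, 2017.

[4] M. Alyaseen, N. Atanasov, and J. Cortés, "Safety-critical control of discontinuous systems with nonsmooth safe sets," arXiv:2412.15437.

[5] T. G. Molnar and A. D. Ames, "Composing control barrier functions for complex safety specifications," *IEEE Control Syst. Lett.*, vol. 7, 2023.

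[6] S. Jo, Y. Zhang, Y. Yang, and W. Luo, "Geometry-aware control barrier functions for collision avoidance via Bernstein polynomial approximations," arXiv:2605.30696.

[7] M. Marley, R. Skjetne, and A. R. Teel, "Synergistic control barrier functions with application to obstacle avoidance for nonholonomic vehicles," in *Proc. American Control Conference*, 2021.

[8] V. J. Lumelsky and A. A. Stepanov, "Path-planning strategies for a point mobile automaton moving amidst unknown obstacles of arbitrary shape," *Algorithmica*, vol. 2, pp. 403–430, 1987.

[9] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[10] S. Ferry, "When ε-boundaries are manifolds," *Fund. Math.*, vol. 90, 1976.

[11] J. H. G. Fu, "Tubular neighborhoods in Euclidean spaces," *Duke Math. J.*, vol. 52, 1985.

[12] J. Rataj and L. Zajíček, "Smallness of the set of critical values of distance functions in two-dimensional Euclidean and Riemannian spaces," *Mathematika*, vol. 66, 2020.
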